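\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\trace}{\operatorname{trace}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cT}{\mathcal{T}}

\title{On Collaborative Compressive Sensing Design:\\ A Short Proof of Sequence Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhu, Li, Ding, Li and He proposed an alternating algorithm that learns one sensing matrix together with several dictionaries. Their main theorem says that its iterates converge to a stationary point. We give a short proof under the same assumptions, using neither the Kurdyka--{\L}ojasiewicz inequality, nor an abstract convergence theorem, nor subdifferential calculus. One Taylor estimate covers all the updates, and the length of the sequence is then bounded by comparison with one analytic arc. The only external tools are the Tarski--Seidenberg theorem and the curve selection lemma. Stationarity is meant in the limiting sense, as the original proof requires. We show by an example that the theorem is false if the original Fr\'echet definition is read literally, and we prove the Fr\'echet version outside one degenerate case.
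\end{abstract}

\section{Introduction}
In compressive sensing (CS), a signal $x\in\R^N$ is observed through $y=\Phi x$, where the \emph{sensing matrix} $\Phi\in\R^{M\times N}$ has fewer rows than columns. Recovery relies on a model $x\approx\Psi s$ with a \emph{dictionary} $\Psi$ and a sparse vector $s$. A collaborative CS (CCS) system \cite{ZLDLH} decodes the same $y$ with $K$ dictionaries and fuses the resulting estimates.

Zhu et al.\ \cite{ZLDLH} learn the sensing matrix and the dictionaries by alternating minimization. Their sparse coding step tries orthogonal matching pursuit (OMP) first and falls back on a projected gradient step. Their main theorem \cite[Theorem~5.3]{ZLDLH} asserts that the whole sequence of iterates converges to a stationary point.

The proof in \cite{ZLDLH} follows the standard scheme of \cite{ABS,BST}. It proves a stationarity lemma for OMP, constructs and bounds a subgradient for each of four kinds of update, and studies the set of accumulation points. It then applies the nonsmooth Kurdyka--{\L}ojasiewicz (KL) inequality \cite{BDL}, uniformly on that set. The shortest alternative we know replaces the last two stages by a citation of the abstract theorem in \cite{ABS}. This still needs the subgradient bounds and the nonsmooth KL inequality.

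This paper makes three contributions.
\begin{itemize}
\item The first is a common treatment of the updates. Each one minimizes a model that has the correct gradient at the old point. This gives one variational inequality, which replaces the OMP lemma and all the subgradient computations.
\item The second is a direct passage from that inequality to convergence. We differentiate it along an analytic arc and compare the steps of the algorithm with increments of the arc's parameter. No KL inequality is invoked, and the accumulation points of the iterates need not be studied.
\item The third concerns the word ``stationary''. The definition in \cite{ZLDLH} uses the Fr\'echet subdifferential, while the proof uses the closedness of the limiting subdifferential, the notion adopted in \cite{ABS,BST}. We prove the limiting statement in full and show that the literal Fr\'echet statement fails.
\end{itemize}

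Several ideas are borrowed. Following a curve through the least steep points of the level sets, called a \emph{talweg}, goes back to Kurdyka's proof of his gradient inequality \cite{Kur}. It was developed by Bolte, Daniilidis, Ley and Mazet \cite{BDLM}, and these two papers are the closest in method. Our change is to build the talweg from an inequality that the algorithm supplies directly. The final summation is the one used by Attouch and Bolte \cite{AB}. Block models with matching gradients appear in \cite{RHL}, and our descent estimate is that of \cite{ZLDLH}, proved again here. For the projected gradient method alone, Fr\'echet stationarity of limit points is known \cite{BE,OW,Pau}. Our example uses the known fact that OMP can select an atom that later becomes superfluous; see, e.g., \cite{Plu}.

\medskip\noindent\textbf{Notations}: The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the Euclidean (Frobenius) inner product and norm of vectors, matrices and tuples of matrices. We write $\|S\|_\infty$ for the largest absolute value of an entry of $S$, and $[K]=\{1,\dots,K\}$. A set is \emph{semialgebraic} if it is a finite Boolean combination of sets given by polynomial inequalities.

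\medskip
Section~\ref{sec:design} recalls the problem and the algorithm. Section~\ref{sec:conv} states the convergence results, and Section~\ref{sec:example} contains the example. Section~\ref{sec:conclusion} concludes. The complete convergence proof is in the two appendices.

\section{The CCS Design Problem and Algorithm}\label{sec:design}
\subsection{Problem formulation}
Fix training data $X_1,\dots,X_K\in\R^{N\times J_0}$, weights $\alpha,\beta\ge0$, a bound $b>0$ and a sparsity level $\kappa\in[L_0]$. The variable is $W=(\Phi,\Psi_1,\dots,\Psi_K,S_1,\dots,S_K)$, and the cost is the nonnegative polynomial
\begin{equation}
\varrho(W)=\sum_{i=1}^K\Big(\|X_i-\Psi_iS_i\|^2+\alpha\|\Phi(X_i-\Psi_iS_i)\|^2+\beta\|(I-\Phi^\T\Phi)\Psi_iS_i\|^2\Big).
\end{equation}
It is minimized over the compact semialgebraic set $\cW=\cO\times\cU^K\times\cS^K$, where
\begin{align*}
\cO&=\{\Phi\in\R^{M\times N}:\ \Phi\Phi^\T=I\},\\
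\cU&=\{\Psi\in\R^{N\times L_0}:\ \text{every column has norm }1\},\\
\cS&=\{S\in\R^{L_0\times J_0}:\ \|S\|_\infty\le b,\ \text{every column has at most $\kappa$ nonzero entries}\}.
\end{align*}
Put $f=\varrho$ on $\cW$ and $f=+\infty$ elsewhere. A \emph{pattern} is a set $\Lambda\subset[L_0]\times[J_0]$ with exactly $\kappa$ positions in each column. We denote by $\cS_\Lambda$ the set of matrices in $\cS$ that vanish outside $\Lambda$.

\subsection{The algorithm}
One iteration updates each \emph{block} of $W$ once. For the block being updated, let $u^-$ be its old value and $u$ its new value. Let $p$ denote $\varrho$ as a function of this block, with all other blocks held at their most recent values.

\medskip\noindent\textbf{Algorithm 1} (Zhu et al.\ \cite{ZLDLH}). Given $W_0\in\cW$, obtain $W_k$ from $W_{k-1}$ as follows.
\begin{itemize}
\item \emph{Sensing matrix.} For the block $\Phi$, let $u$ minimize $p(v)+\nu_1\|v^\T v-(u^-)^\T u^-\|^2$ over $\cO$. A left orthogonal factor is free. As in \cite[Remark~5.1]{ZLDLH}, it is chosen from a singular value decomposition so that $u(u^-)^\T$ is symmetric positive semidefinite.
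\item \emph{Dictionaries.} For each column of each $\Psi_i$ in turn, let $u$ minimize $p(v)+\nu_2\|v-u^-\|^2$ over the unit sphere.
\item \emph{Sparse coefficients.} For each block $S_i$, apply OMP to every column to obtain a candidate $\widetilde u$. Set $u=\widetilde u$ if
\begin{equation}\label{eq:test}
\|\widetilde u\|_\infty\le b\quad\text{and}\quad p(u^-)-p(\widetilde u)\ge\nu_3\|\widetilde u-u^-\|^2 .
\end{equation}
Otherwise take a \emph{gradient step}: let $u$ be a point of $\cS$ nearest to $u^--\nu_4\nabla p(u^-)$.
\end{itemize}

\noindent\textbf{Remark 2.1}:
\begin{itemize}
\item The cost of one column of $S_i$ is a linear least-squares function. OMP starts from zero and repeats the following $\kappa$ times: select an index whose partial derivative is largest in absolute value, then minimize over the vectors supported on the indices selected so far. An index can be selected twice only if the whole gradient vanishes. The column is then an unconstrained minimizer, and we may enlarge the selected set arbitrarily. Hence \emph{$\widetilde u$ always minimizes $p$ among the matrices vanishing outside some pattern $\Lambda$}. The convergence proof uses nothing else about OMP.
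\item The dictionary step is stated in \cite{ZLDLH} for a whole matrix $\Psi_i$, but is implemented and analyzed column by column. Our proof covers both versions. For the first, take $\Psi_i$ as one block and read $\cU$ for the unit sphere.
\end{itemize}

\section{Convergence Analysis}\label{sec:conv}
Throughout, $\{W_k\}$ is generated by Algorithm~1 from any $W_0\in\cW$, with ties broken arbitrarily, and $d_k=\|W_k-W_{k-1}\|$. The parameters satisfy the conditions of \cite{ZLDLH}:
\begin{equation}\label{eq:param}
\nu_1,\nu_2,\nu_3>0,\qquad 0<\nu_4<\frac1{2(1+\alpha+\beta)L_0}.
\end{equation}

\begin{definition}[see \cite{RW}]
Let $W\in\cW$. We call $G$ a \emph{Fr\'echet subgradient} of $f$ at $W$ if
\[
f(V)\ge f(W)+\langle G,V-W\rangle-o(\|V-W\|)\quad\text{as }V\to W.
\]
The point $W$ is \emph{Fr\'echet stationary} if this holds with $G=0$. It is \emph{stationary} (in the limiting sense) if there are points of $\cW$ tending to $W$ at which $f$ has Fr\'echet subgradients tending to $0$.
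\end{definition}

The following lemma collects what we need about one iteration.

\begin{lemma}\label{lem:step}
Let $\cQ_k=\cO\times\cU^K\times Q_{1,k}\times\dots\times Q_{K,k}$. Here $Q_{i,k}=\cS$ if $S_i$ takes a gradient step at iteration $k$, and $Q_{i,k}=\cS_\Lambda$ if it takes an OMP step with pattern $\Lambda$. Then $W_k\in\cQ_k$, and there are constants $c,C>0$ such that for all $k\ge1$,
\begin{align}
\varrho(W_{k-1})-\varrho(W_k)&\ge c\,d_k^2,\label{eq:descent}\\
\langle\nabla\varrho(W_k),W_k-V\rangle&\le C\big(d_k+\|W_k-V\|\big)\|W_k-V\|\qquad\forall\,V\in\cQ_k.\label{eq:vi}
\end{align}
\end{lemma}

See Appendix~\ref{app:step} for the proof. Only finitely many different sets $\cQ_k$ can occur. We can now state the main theorem.

\begin{theorem}[Sequence convergence of Algorithm 1]\label{thm:main}
Assume \eqref{eq:param}.
\begin{enumerate}
\item[(i)] We have $\sum_kd_k<\infty$. Hence $W_k$ converges to a point $W^\star\in\cW$, and $f(W^\star)=\inf_kf(W_k)$.
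\item[(ii)] The limit $W^\star$ is a stationary point of $f$.
\item[(iii)] The limit is Fr\'echet stationary provided that, for every $i\in[K]$, either $S_i$ takes infinitely many gradient steps or every column of $S_i^\star$ has $\kappa$ nonzero entries.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:main}. It uses two textbook facts, neither of which concerns gradients or algorithms.
\begin{itemize}
\item \emph{Tarski--Seidenberg} \cite[Proposition~2.2.4]{BCR}. A subset of $\R^n$ defined by a finite formula built from polynomial inequalities, logical connectives and quantifiers over real variables is semialgebraic.
\item \emph{Curve selection} \cite[Proposition~8.1.13]{BCR}. If $z$ lies in the closure of a semialgebraic set $A\subset\R^n$, there is a real analytic map $\gamma:(-1,1)\to\R^n$ with $\gamma(0)=z$ and $\gamma(t)\in A$ for $0<t<1$.
\end{itemize}

\noindent\textbf{Remark 3.1}:
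\begin{itemize}
\item Parts (i) and (ii) give the sequence convergence theorem of \cite{ZLDLH}. With \eqref{eq:descent}, they also give the subsequence theorem \cite[Theorem~5.2]{ZLDLH}, which had to be proved first there.
\item The proof never uses that a gradient step follows a failed test \eqref{eq:test}, so such steps may be taken at any time. By (iii), forcing one for every $S_i$ at, say, every tenth iteration guarantees a Fr\'echet stationary limit.
\end{itemize}

\section{An Example Concerning Fr\'echet Stationarity}\label{sec:example}
This section shows that the proviso in Theorem~\ref{thm:main}(iii) cannot be dropped. It is not used in the convergence proof. The example respects the initialization in \cite{ZLDLH}, where the first coefficient matrices minimize $\|X_i-\Psi_iS_i\|$.

\begin{proposition}\label{prop:example}
Let $\alpha>0$, $\beta\ge0$ and $b\ge1$, and assume \eqref{eq:param}. There are data and a point $W_0\in\cW$, in which each $S_i$ minimizes $\|X_i-\Psi_iS_i\|$, such that $W_k=W_0$ for all $k$ and $W_0$ is not Fr\'echet stationary.
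\end{proposition}

\begin{proof}
Take $N=5$, $M=L_0=4$, $K=J_0=2$ and $\kappa=3$. Let $e_1,\dots,e_5$ be the standard basis of $\R^5$. For $i=1,2$ put
\begin{gather*}
z=e_1+e_2,\qquad r_i=\tfrac1{10}\big(e_4-(-1)^ie_5\big),\qquad X_i=[\,z+r_i,\ z-r_i\,],\qquad\Phi=[\,I_4,\ 0\,],\\
\Psi_i=\Big[\tfrac13(2e_1+2e_2+e_3),\ e_1,\ e_2,\ \tfrac1{\sqrt2}\big(e_4+(-1)^ie_5\big)\Big],\qquad S_i=[\,s,\ s\,],\qquad s=(0,1,1,0)^\T.
\end{gather*}
Then $\Psi_is=z$ and $\Psi_i^\T r_i=0$, so $S_i$ minimizes $\|X_i-\Psi_iS_i\|$. We check that no block moves.

Any $v\in\cO$ satisfies $v^\T v=I-ww^\T$ for a unit vector $w$. Its cost is a constant plus $4\beta\langle w,z\rangle^2-\frac{\alpha}{25}(w_4^2+w_5^2)$. This is minimal at $w=e_5$, so $\Phi$ is already a minimizer. The cost is convex in $\Psi_i$, and its gradient in $\Psi_i$ vanishes because $(X_i-\Psi_iS_i)S_i^\T=0$ and $(I-\Phi^\T\Phi)z=0$. So $\Psi_i$ is a minimizer too. By the blockwise decrease \eqref{eq:block}, these blocks stay fixed.

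Now run OMP on the column $z\pm r_i$. For a coefficient vector $a$ supported on $\{1,2,3\}$, the cost is $(1+\alpha)\|z-\Psi_ia\|^2$ plus a constant. The full gradient at such a vector is $-2(1+\alpha)h$, where
\[
h=\Psi_i^\T(z-\Psi_ia)\pm(0,0,0,\eta)^\T,\qquad\eta=\frac{\alpha}{10\sqrt2\,(1+\alpha)}\in\Big(0,\frac19\Big).
\]
Up to a symmetric tie between indices $2$ and $3$, the run is as follows.
\[
\renewcommand{\arraystretch}{1.25}
\begin{array}{c|c|c}
\text{selected indices}&z-\Psi_ia&h\\\hline
\emptyset&(1,1,0,0,0)&(\frac43,1,1,\pm\eta)\\
\{1\}&(\frac19,\frac19,-\frac49,0,0)&(0,\frac19,\frac19,\pm\eta)\\
\{1,2\}&(0,\frac15,-\frac25,0,0)&(0,0,\frac15,\pm\eta)\\
\{1,2,3\}&0&(0,0,0,\pm\eta)
\end{array}
\]
Thus OMP returns $S_i$, which passes \eqref{eq:test}, and the sequence is constant. But $s$ has only two nonzero entries, so its fourth entry can be varied in both directions within the constraints. The derivative in that entry is $\mp2(1+\alpha)\eta\ne0$. Hence $W_0$ is not Fr\'echet stationary.
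\end{proof}

\noindent\textbf{Remark 4.1}: The same run shows that the OMP lemma \cite[Lemma~5.1]{ZLDLH} also needs the limiting notion. Its proof takes every selected coefficient to be nonzero, whereas here the first one ends at zero.

\section{Conclusion}\label{sec:conclusion}
Convergence of the CCS design algorithm follows from a descent estimate, one Taylor estimate and one analytic arc. The limit is always stationary in the limiting sense. It can fail to be Fr\'echet stationary only if some $S_i$ is eventually always updated by OMP and its limit has a column with fewer than $\kappa$ nonzero entries. Since the selection rule of OMP plays no role in the proof, the theorem holds for any sparse coder that ends with a least-squares fit on $\kappa$ atoms.

\appendix
\section{Proof of Lemma~\ref{lem:step}}\label{app:step}
In every update, the new value $u$ minimizes a polynomial $q$ over the corresponding factor $Q$ of $\cQ_k$:
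\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|l}
\text{update}&q(v)&Q\\\hline
\text{sensing matrix}&p(v)+\nu_1\|v^\T v-(u^-)^\T u^-\|^2&\cO\\
\text{dictionary}&p(v)+\nu_2\|v-u^-\|^2&\text{unit sphere}\\
\text{OMP step}&p(v)&\cS_\Lambda\\
\text{gradient step}&\langle\nabla p(u^-),v-u^-\rangle+\frac1{2\nu_4}\|v-u^-\|^2&\cS
\end{array}
\]
In particular $W_k\in\cQ_k$. In all four rows, $\nabla q(u^-)=\nabla p(u^-)$.

\medskip\noindent\emph{Proof of \eqref{eq:descent}}: Put $\lambda=(1+\alpha+\beta)L_0$ and $c=\min\{\nu_1,\nu_2,\nu_3,\frac1{2\nu_4}-\lambda\}>0$. It suffices to show that every block satisfies
\begin{equation}\label{eq:block}
p(u^-)-p(u)\ge c\|u-u^-\|^2 .
\end{equation}
For OMP this is the test \eqref{eq:test}. In the other rows we use $q(u)\le q(u^-)$, which settles the dictionary row at once. For the sensing matrix, $R=u(u^-)^\T$ satisfies $0\preceq R\preceq I$, so
\[
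\|u^\T u-(u^-)^\T u^-\|^2=2M-2\trace R^2\ge2M-2\trace R=\|u-u^-\|^2 .
\]
For the gradient step, $p$ is quadratic, and its quadratic part at $Z$ is at most $(1+\alpha+\beta)\|\Psi_iZ\|^2\le\lambda\|Z\|^2$. Therefore
\[
p(u)-p(u^-)\le\langle\nabla p(u^-),u-u^-\rangle+\lambda\|u-u^-\|^2\le\Big(\lambda-\frac1{2\nu_4}\Big)\|u-u^-\|^2 .
\]

\medskip\noindent\emph{Proof of \eqref{eq:vi}}: Since $\cW$ is bounded, the polynomials $q$ have bounded degrees and bounded coefficients. So one constant $H>0$ bounds the norm of the Hessian of $\varrho$ on the convex hull of $\cW$, and that of every $q$ on the projection of this hull to its block.

Let $G$ be the component of $\nabla\varrho(W_k)$ in the block under consideration. The vector $\nabla q(u^-)=\nabla p(u^-)$ is the same component of $\nabla\varrho$ at the point where the update starts. Each block of that point comes from $W_{k-1}$ or $W_k$, so the point is within $d_k$ of $W_k$. Also $\|u-u^-\|\le d_k$. Hence $\|\nabla q(u)-G\|\le2Hd_k$. For $v\in Q$, Taylor's formula now gives
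\[
0\le q(v)-q(u)\le\langle G,v-u\rangle+2Hd_k\|v-u\|+\tfrac H2\|v-u\|^2 .
\]
Adding over the blocks proves \eqref{eq:vi}, with $C$ equal to $2H$ times the number of blocks.\qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
\noindent\emph{Proof of Part (i)}: By \eqref{eq:descent}, $\varrho(W_k)$ decreases to a limit $\varrho^\star\ge0$, and $d_k\to0$. If some $\varrho(W_k)$ equals $\varrho^\star$, the sequence is constant from then on. So assume $\varrho(W_k)>\varrho^\star$ for all $k$.

For each of the finitely many values $\cQ$ of $\cQ_k$, let $\cZ_\cQ$ be the set of pairs $(W,\delta)\in\cQ\times[0,\operatorname{diam}\cW]$ such that
\begin{equation}\label{eq:Z}
\langle\nabla\varrho(W),W-V\rangle\le C\big(\delta+\|W-V\|\big)\|W-V\|\qquad\forall\,V\in\cQ .
\end{equation}
The union $\cZ$ of these sets is compact, and it contains every $(W_k,d_k)$ by \eqref{eq:vi}. On each level above $\varrho^\star$, keep the pairs with the least $\delta$:
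\[
\cT=\big\{(W,\delta)\in\cZ:\ \varrho(W)>\varrho^\star,\ \ \delta\le\delta'\text{ for all }(W',\delta')\in\cZ\text{ with }\varrho(W')=\varrho(W)\big\}.
\]
All these sets are semialgebraic by Tarski--Seidenberg.

By compactness, $\cT$ contains for each $k$ a pair with $\varrho(W)=\varrho(W_k)$ and $\delta\le d_k$. Some subsequence of these pairs lies in a single $\cZ_\cQ$ and converges. Curve selection at its limit gives an analytic arc $(\Gamma(t),\delta(t))$ that lies in $\cT\cap\cZ_\cQ$ for $0<t<1$, with $\varrho(\Gamma(0))=\varrho^\star$ and $\delta(0)=0$.

Put $g(t)=\varrho(\Gamma(t))$. Apply \eqref{eq:Z} to $(\Gamma(t),\delta(t))$ with $V=\Gamma(s)$, divide by $t-s$, and let $s\uparrow t$. With $C_1=C\max_{[0,1/2]}\|\Gamma'\|$, this gives
\begin{equation}\label{eq:slope}
g'(t)\le C_1\delta(t)\qquad(0<t\le\tfrac12).
\end{equation}
The function $g$ is analytic and exceeds $g(0)=\varrho^\star$ for $t>0$, so $g(t)=\varrho^\star+at^m+\cdots$ with $a>0$. Letting $t\downarrow0$ in \eqref{eq:slope} shows that $m\ge2$. Thus $g$ is strictly increasing and convex on some interval $[0,\tau]$ with $0<\tau\le\frac12$.

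For all $k$ from some $k_0$ on, define $t_k\in(0,\tau]$ by $g(t_k)=\varrho(W_k)$. Then $t_{k+1}\le t_k$, and $\delta(t_k)\le d_k$ by the definition of $\cT$. Using \eqref{eq:descent}, convexity and \eqref{eq:slope} in turn,
\[
c\,d_{k+1}^2\le g(t_k)-g(t_{k+1})\le g'(t_k)(t_k-t_{k+1})\le C_1d_k(t_k-t_{k+1}).
\]
By the arithmetic--geometric mean inequality, $2d_{k+1}\le d_k+\frac{C_1}{c}(t_k-t_{k+1})$. Summing over $k_0\le k<n$ yields
\[
\sum_{k=k_0+1}^nd_k\le d_{k_0}+\frac{C_1}{c}\,t_{k_0}\qquad\text{for all }n>k_0 .
\]
So $W_k$ converges to some $W^\star\in\cW$, and $f(W^\star)=\varrho^\star$ by continuity of $\varrho$.

\medskip\noindent\emph{Proof of Parts (ii) and (iii)}: For each $i$, put $Q_i=\cS$ if $S_i$ takes infinitely many gradient steps. Otherwise put $Q_i=\cS_{\Lambda_i}$, where $\Lambda_i$ is a pattern used infinitely often for $S_i$. The closed set $\cQ=\cO\times\cU^K\times Q_1\times\dots\times Q_K$ contains $W^\star$. In \eqref{eq:vi}, let $V$ differ from $W_k$ in one block only, and let $k\to\infty$ along iterations that use the factor chosen for that block. Adding the limits over the blocks gives
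\begin{equation}\label{eq:limit}
\langle\nabla\varrho(W^\star),V-W^\star\rangle\ge-C\|V-W^\star\|^2\qquad\forall\,V\in\cQ .
\end{equation}

Let $E$ have the same shape as $W$, with entry $1$ at each position of a chosen pattern $\Lambda_i$ where $S_i^\star$ vanishes, and $0$ elsewhere. Fix $0<\epsilon<b$. The point $W^\epsilon=W^\star+\epsilon E$ lies in $\cW$ and is nonzero at every position of the chosen patterns. Any $V\in\cW$ close enough to $W^\epsilon$ is also nonzero there, so by the sparsity constraint its corresponding blocks vanish outside these patterns. Hence $V-\epsilon E\in\cQ$, since the entries changed by the subtraction become close to $0$. Apply \eqref{eq:limit} to $V-\epsilon E$ and expand $\varrho$ at $W^\epsilon$ to get
\[
f(V)\ge f(W^\epsilon)+\langle\nabla\varrho(W^\epsilon)-\nabla\varrho(W^\star),V-W^\epsilon\rangle-O(\|V-W^\epsilon\|^2).
\]
Thus $\nabla\varrho(W^\epsilon)-\nabla\varrho(W^\star)$ is a Fr\'echet subgradient of $f$ at $W^\epsilon$. It tends to $0$ as $\epsilon\downarrow0$, which proves (ii). Under the hypothesis of (iii) we have $E=0$, so $0$ is a Fr\'echet subgradient at $W^\star$ itself.\qed

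\end{document}
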